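# SPAN-FREE OPTIMAL APPROXIMATION OF AVERAGE REWARD MARKOV DECISION PROCESSES AND STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many calls to a generative model are needed to act near-optimally under the average reward criterion when nothing is assumed about mixing. The known optimal bounds grow with the span of the bias function, which can be exponential in the number of states, and they rest on a reduction to a discounted problem. For stochastic games this reduction fails, because every stationary strategy may be far from optimal.

We show that if all positive transition probabilities are at least $p$, then
$$\Theta\Big(\frac{|S|}{p\varepsilon^2}\Big(|S|\log|A|+\log\frac1\delta\Big)\Big)$$
samples per state-action pair are necessary and sufficient. This number gives an $\varepsilon$-optimal policy in every multichain Markov Decision Process. It also gives uniformly $\varepsilon$-optimal strategies in every zero-sum stochastic game, and a uniform correlated $\varepsilon$-equilibrium in every stochastic game with any number of players. The main step is a version of the Mertens–Neyman theorem in which the strategy is computed from an inaccurate model.

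## 1 INTRODUCTION

Many tasks in Reinforcement Learning have no natural end, and behavior is then judged by its long-run average reward. The environment is modeled as a Markov Decision Process (MDP), or as a stochastic game when several agents act in it. A basic question is how many calls to a generative model are needed to find near-optimal behavior.

The standard approach replaces the average reward problem by a discounted one with $1-\gamma\approx\varepsilon/H$, where $H$ is the span of the optimal bias function. Sapronov & Yudin follow this route and point out its costs. The parameter $H$ has to be found, the discount factor is close to one, and the error of the solver enters the final bound with a large factor.

Moreover, $H$ can be huge in very simple models. Take a random walk on $\{-m,\dots,m\}$ that moves away from the origin with probability $2/3$, and reward the positive states. All its positive transition probabilities are at least $1/3$, yet $H=2^{\Omega(m)}$.

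For games the reduction is not available at all. In the Big Match (Blackwell & Ferguson, 1968) the value is $1/2$, but no stationary strategy guarantees more than $0$. Near-optimal strategies exist in every finite zero-sum stochastic game (Mertens & Neyman, 1981). They use the history of play, and their construction relies on the exact transition kernel.

In this work we show that finitely many samples suffice in all these problems, and we determine the number up to an absolute constant.

### 1.1 Literature Review

Table 1 compares our bound with the closest ones. For weakly communicating MDPs, Zurek & Chen (2026) determined the minimax sample complexity in terms of $H$ up to a constant. For multichain MDPs the bounds also involve a transient time $B$ (Zurek & Chen, 2024). Tuynman et al. (2024) showed that $H$ itself is hard to estimate.

A different line of work expresses the long-run behavior of a chain through spanning trees (Freidlin & Wentzell, 1984). A relative error $\eta$ in the transition probabilities changes a stationary distribution by $O(|S|\eta)$ (O'Cinneide, 1993), and the same is true for the value of a stochastic game (Solan, 2003; see also Chatterjee, 2012). Křetínský et al. (2018) used this fact to learn mean-payoff MDPs.

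Together with a Chernoff bound, these perturbation results already give the fourth row of Table 1. For MDPs, therefore, our upper bound improves only the logarithmic terms, and the main novelty is the matching lower bound. For games with simultaneous moves, they estimate the value but do not provide a strategy that attains it.

Earlier learning guarantees for undiscounted games depend on a mixing time or a diameter (Brafman & Tennenholtz, 2002; Wei et al., 2017), or treat turn-based reachability games (Ashok et al., 2019). To our knowledge, no finite-sample guarantee for strategies was known in general average reward games, even in the zero-sum case. Our strategies adapt the counter of Mertens & Neyman (1981) and the equilibrium construction of Solan & Vieille (2002), both of which were designed for a known model.

| Reference | Problem | Samples per pair | Free of span and mixing |
|---|---|---|---|
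| Sapronov & Yudin | discounted MDP, small $\varepsilon$ | $\tilde O(H/\varepsilon^2)$ | × |
| Zurek & Chen (2024) | multichain MDP | $\tilde O((B+H)/\varepsilon^2)$ | × |
| Zurek & Chen (2026) | weakly communicating MDP | $\Theta\big(\frac{H}{\varepsilon^2}\log\frac{\lvert S\rvert\lvert A\rvert}{\delta}\big)$ | × |
| Solan (2003) with a Chernoff bound | multichain MDP, value of a game | $O\big(\frac{\lvert S\rvert^2}{p\varepsilon^2}\log\frac{\lvert S\rvert\lvert A\rvert}{\delta}\big)$ | ✓ |
| This paper | multichain MDP, strategies in any game | $\Theta\big(\frac{\lvert S\rvert}{p\varepsilon^2}(\lvert S\rvert\log\lvert A\rvert+\log\frac1\delta)\big)$ | ✓ |

Table 1: Sample complexity, with all values normalized to $[0,1]$.

### 1.2 Problem Setup

A stochastic game with $K\ge1$ players has a finite state set $S$ and a finite set of joint actions $A=A^1\times\dots\times A^K$ with $|A|\ge2$. It has an unknown kernel $P:S\times A\to\Delta(S)$ and known rewards $r^i:S\times A\to[0,1]$. An MDP is the case $K=1$, and a zero-sum game is the case $K=2$, $r^2=1-r^1$. Our only assumption is that, for a known $p>0$,
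$$P(s'|s,a)\in\{0\}\cup[p,1]\quad\text{for all }s,a,s'.\tag{1}$$
The support of $P$ is not known.

A stationary policy $\pi:S\to\Delta(A)$ induces a transition matrix $P_\pi$ and, for a reward $r$, a reward vector $r_\pi$. Its normalized values are
$$v^\pi_\gamma=(1-\gamma)(I-\gamma P_\pi)^{-1}r_\pi\quad(0\le\gamma<1),\qquad v^\pi_1=\lim_{\gamma\uparrow1}v^\pi_\gamma .$$
The vector $v_1^\pi$ is the average reward of $\pi$. In an MDP, the optimal value $v^*_\gamma$ is attained by a stationary policy for every $\gamma\in[0,1]$ (Puterman, 1994).

General strategies may be randomized and may depend on all past states and actions. For a strategy profile $\sigma$, put
$$\rho^i_N(s,\sigma)=\mathbb E^\sigma_s\Big[\frac1N\sum_{t=0}^{N-1}r^i(s_t,a_t)\Big].$$
We use three solution concepts.

- A policy $\sigma$ in an MDP is *$\varepsilon$-optimal* if $\limsup_N\rho_N(s,\sigma)\ge v_1^*(s)-\varepsilon$ for all $s$.
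- A profile is a *uniform $\varepsilon$-equilibrium* if there is $N_0$ such that, for all $N\ge N_0$ and all $s$, no player $i$ can raise $\rho^i_N$ by more than $\varepsilon$ by deviating alone. The deviating player may know $P$.
- A *uniform correlated $\varepsilon$-equilibrium* is defined in the same way, with a mediator who observes the play and privately recommends an action to each player at each stage. The profile consists in following the recommendations.

## 2 MAIN RESULT

For every pair $(s,a)$ we draw $n$ next states from $P(\cdot|s,a)$, all independently. Let $\hat P(\cdot|s,a)$ be their empirical distribution. A hat marks any quantity computed from $\hat P$.

Three lemmas underlie the analysis. Call a polynomial in the entries of an $|S|\times|S|$ matrix *row-affine* if its coefficients are nonnegative and each monomial contains at most one factor from each row. The first lemma is proved in Appendix A.1.

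**Lemma 1.** *Let $Q$ be a stochastic matrix whose positive entries are at least $p$. Let $\hat Q$ be its empirical version, built from $n$ independent samples per row. For a row-affine $Z$ and $0<\eta\le1/2$,*
$$e^{-\eta}Z(Q)\le Z(\hat Q)\le e^{\eta}Z(Q)$$
*with probability at least $1-4|S|\exp\big(-np\eta^2/(16|S|)\big)$.*

The other two lemmas are known. A *forest* is an acyclic set of arcs on $S$ in which each state has at most one outgoing arc. Following the arcs from $s$ leads to the *root* of $s$. The weight of a forest is the product of the entries of $Q$ over its arcs. Let $Z^k_{s,s'}(Q)$ be the total weight of the forests with $k$ arcs in which $s'$ is the root of $s$. This polynomial is row-affine.

**Lemma 2** (matrix-forest theorem; see Chebotarev & Agaev, 2002)**.** *For a stochastic matrix $Q$ and $0\le\gamma<1$,*
$$\big[(1-\gamma)(I-\gamma Q)^{-1}\big]_{s,s'}=\frac{\sum_k\gamma^k(1-\gamma)^{|S|-k}Z^k_{s,s'}(Q)}{\sum_{s''}\sum_k\gamma^k(1-\gamma)^{|S|-k}Z^k_{s,s''}(Q)}.\tag{2}$$

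Now consider a zero-sum game with kernel $\hat P$ and reward $r$ for the maximizer. Let $\hat w_\lambda$ be its normalized value at discount factor $1-\lambda$, and put
$$\hat g_\lambda(s,a)=\lambda r(s,a)+(1-\lambda)\sum_{s'}\hat P(s'|s,a)\hat w_\lambda(s').$$

**Lemma 3** (Shapley, 1953; Bewley & Kohlberg, 1976)**.** *The matrix game $\hat g_\lambda(s,\cdot)$ has value $\hat w_\lambda(s)$. There is an integer $M\ge1$ such that, for small $\lambda>0$, $\hat w_\lambda$ is a convergent power series in $\lambda^{1/M}$. In particular, $\hat w=\lim_{\lambda\downarrow0}\hat w_\lambda$ exists.*

Our first theorem says that one empirical model is accurate at all time scales at once.

**Theorem 1.** *Assume (1), let $\varepsilon,\delta\in(0,1)$, and let*
$$n\ge\frac{64|S|}{p\varepsilon^2}\Big(4|S|\log|A|+\log\frac1\delta\Big).\tag{3}$$
*With probability at least $1-\delta$,*
$$e^{-\varepsilon}v^\pi_\gamma\le\hat v^\pi_\gamma\le e^{\varepsilon}v^\pi_\gamma\qquad\text{and}\qquad\|\hat v^\pi_\gamma-v^\pi_\gamma\|_\infty\le\varepsilon\tag{4}$$
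*for all stationary $\pi$, all $\gamma\in[0,1]$ and all rewards with values in $[0,1]$. On the same event,*
$$e^{-\varepsilon/2}P(s'|s,a)\le\hat P(s'|s,a)\le e^{\varepsilon/2}P(s'|s,a)\quad\text{for }s'\ne s.\tag{5}$$
*In particular, in an MDP every stationary policy $\pi$, however it was computed, satisfies*
$$\|v^*_\gamma-v^\pi_\gamma\|_\infty\le2\varepsilon+\|\hat v^*_\gamma-\hat v^\pi_\gamma\|_\infty.\tag{6}$$

Games need strategies with memory. Algorithm 1 keeps a counter of the player's surplus over the empirical value, and the counter sets the current discount factor.

**Algorithm 1** Model-Based Play in a Zero-Sum Game

> **Input:** $\hat P$, the player's reward $r$, $p$, $\varepsilon$
>
> 1. Take $\hat w$ and $M$ from Lemma 3, and set $\lambda(z)=z^{-1-1/M}$.
> 2. Choose $z_0$ large enough for conditions (9)–(11) of Appendix A.3. These depend only on the input.
> 3. At stage $t=0,1,\dots$, play an optimal mixed action of the matrix game $\hat g_{\lambda(z_t)}(s_t,\cdot)$.
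> 4. Observe the reward $r_t$ and the state $s_{t+1}$, and set $d_t=r_t-\hat w(s_{t+1})+5\varepsilon$.
> 5. Let $z_{t+1}$ be the point of $[z_0,\,z_0+\varepsilon(t+1)]$ nearest to $z_t+d_t$.

For $K$ players, let $\Gamma^i$ be the empirical zero-sum game in which player $i$ maximizes $r^i$ and the others act as a single minimizer. Objects belonging to $\Gamma^i$ carry the index $i$.

**Algorithm 2** Model-Based Mediator

> **Input:** $\hat P$, $r^1,\dots,r^K$, $p$, $\varepsilon$
>
> 1. For each $i$, keep the counter $z^i_t$ of Algorithm 1 for $\Gamma^i$.
> 2. While all recommendations have been followed, draw $a_t$ from a correlated equilibrium of the one-shot game with payoffs $\hat g^i_{\lambda^i(z^i_t)}(s_t,\cdot)$. Recommend $a^i_t$ to player $i$.
> 3. After the first disobedience, by player $i$ (the lowest index if there are several), start Algorithm 1 afresh for the minimizer of $\Gamma^i$, with reward $1-r^i$. From then on, recommend its actions to the other players and a fixed action to $i$.

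**Theorem 2.** *Assume (1) and (3), with $\varepsilon\le1/5$. With probability at least $1-\delta$, the following statements hold in the true game, for all rewards.*

*(a) In a zero-sum game, Algorithm 1 guarantees player $i$ that $\rho^i_N(s,\cdot)\ge\hat w^i(s)-12\varepsilon$ against every opponent, for all $s$ and all $N\ge N_0$. Since $\hat w^1+\hat w^2=1$, the two strategies form a uniform $24\varepsilon$-equilibrium.*

*(b) In a game with any number of players, Algorithm 2 is a uniform correlated $30\varepsilon$-equilibrium.*

*(c) If at each state only one player's action affects the rewards and transitions, then (b) holds without a mediator.*

*In each case $N_0$ depends only on the input of the algorithm.*

We add three remarks. First, (6) includes $\gamma=1$. The empirical average reward problem can therefore be solved directly, for example by linear programming, with no discount threshold and no perturbation of the reward. The error of the solver is added with coefficient one.

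Second, Theorem 2 does not follow by inserting $\hat P$ into the argument of Mertens and Neyman. That argument needs a one-step inequality whose error is small compared with the current $\lambda$, which becomes arbitrarily small. The sampling error stays fixed. Our proof keeps the empirical values in the strategy, but analyzes it with another function, unknown to the player, for which the inequality is exact.

Third, the guarantee for games is statistical. We do not claim polynomial bounds on $N_0$ or on the time needed to compute the strategies.

## 3 LOWER BOUND

### 3.1 Setup

The hard environment is a controlled gambler's ruin on $\{0,\dots,2m\}$, started at $m$. The two end states are absorbing. The reward is $1$ at $2m$ and $0$ elsewhere.

The actions are $1,\dots,|A|$, and each interior state $j$ has a hidden label $\theta_j\in\{0,1,\dots,|A|\}$. For a small $\Delta>0$,
$$P_\theta(j-1|j,a)=p,\qquad P_\theta(j+1|j,a)=p\big(1+\Delta\,\mathbb 1\{a=\theta_j\}\big),\tag{7}$$
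and the process stays at $j$ otherwise. The effects of the labels add up along the line. An $\varepsilon$-optimal policy must therefore find most of the relevant labels already when $\Delta$ is of order $\varepsilon/m$.

### 3.2 Results

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $|S|\ge3$, $|A|\ge2$, $p\le1/4$, $\varepsilon\le2^{-18}$ and $\delta\le1/16$. Suppose that an algorithm returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ on every MDP that satisfies (1) and has $|A|$ actions and at most $|S|$ states. The policy may be randomized and history-dependent.*

*(a) If the algorithm draws $n$ samples from each pair, then*
$$n\ge\frac{c|S|}{p\varepsilon^2}\Big(|S|\log|A|+\log\frac1\delta\Big).$$

*(b) If it makes at most $n_{\rm tot}$ adaptively chosen calls, then $n_{\rm tot}\ge c|S|^3|A|/(p\varepsilon^2)$.*

*(c) Suppose that it returns stationary policies, that $\varepsilon\le2^{-19}$, and that $|S|\ge8\lceil\log_4(1/\varepsilon)\rceil$. Then both bounds hold even if success is required only on MDPs in which every stationary policy is irreducible.*

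An MDP is a game in which all other players have a single action. Thus (3) is optimal up to a constant for both (6) and Theorem 2, and adaptive sampling can save at most logarithmic factors. Letting $p\to0$ shows that assumption (1) cannot be dropped.

## 4 CONCLUSION

We have determined the sample complexity of the average reward criterion in terms of the size of the model and its smallest positive transition probability. An exponentially large span or mixing time costs nothing beyond this bound. Neither does the presence of other players, even when good strategies must use the history of play.

We do not know whether the mediator can be removed in two-player non-zero-sum games with simultaneous moves. It also remains open whether adaptive sampling can remove the factor $\log|A|$.

## REFERENCES

P. Ashok, J. Křetínský, and M. Weininger. PAC statistical model checking for Markov decision processes and stochastic games. In *CAV*, 2019.

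T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1:197–208, 1976.

D. Blackwell and T. S. Ferguson. The Big Match. *Annals of Mathematical Statistics*, 39:159–163, 1968.

R. I. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231, 2002.

K. Chatterjee. Robustness of structurally equivalent concurrent parity games. In *FoSSaCS*, 2012.

P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra and its Applications*, 356:253–274, 2002.

M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

J. Křetínský, G. A. Pérez, and J.-F. Raskin. Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. In *CONCUR*, 2018.

J.-F. Mertens and A. Neyman. Stochastic games. *International Journal of Game Theory*, 10:53–66, 1981.

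C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

Y. Sapronov and N. Yudin. Optimal approximation of average reward Markov decision processes.

L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39:1095–1100, 1953.

E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16:831–845, 2003.

E. Solan and N. Vieille. Correlated equilibrium in stochastic games. *Games and Economic Behavior*, 38:362–399, 2002.

A. Tuynman, R. Degenne, and E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. arXiv:2405.17108, 2024.

C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Online reinforcement learning in stochastic games. In *NeurIPS*, 2017.

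M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477, 2024.

M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A PROOFS

### A.1 Proof of Lemma 1

*Proof.* If $Z(Q)=0$, then $Z(\hat Q)=0$ almost surely, since the support of $\hat Q$ lies in that of $Q$. Assume $Z(Q)>0$. Number the states, and let $Z_i$ be the value of $Z$ when the first $i$ rows come from $\hat Q$ and the others from $Q$. Put $X_i=Z_i/Z_{i-1}-1$ if $Z_{i-1}>0$, and $X_i=0$ otherwise.

Condition on the first $i-1$ empirical rows, and suppose $Z_{i-1}>0$. As a function of its $i$-th row $q$, the polynomial has the form $c_0+\sum_yc_yq_y$ with nonnegative coefficients. Hence $1+X_i$ is the mean of $n$ independent copies of
$$\zeta=\frac{c_0+c_Y}{Z_{i-1}},\qquad Y\sim Q(i,\cdot).$$
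We have $\zeta\ge0$ and $\mathbb E\zeta=1$. Every possible value of $Y$ has probability at least $p$, so $\zeta\le1/p$ and $\operatorname{Var}\zeta\le1/p$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\big[e^{tX_i}\mid\text{first }i-1\text{ rows}\big]\le e^{t^2/(np)}\quad\text{for }|t|\le np.$$

Apply the Chernoff bound to $\sum_iX_i$ with $|t|=np\eta/(4|S|)$. Apply it to each $X_i$ with $|t|=npx/2$, where $x=\sqrt{\eta/(2|S|)}\le1/2$. This gives
$$\mathbb P\Big(\Big|\sum_iX_i\Big|>\frac\eta2\Big)\le2e^{-np\eta^2/(16|S|)},\qquad \mathbb P(|X_i|>x)\le2e^{-np\eta/(8|S|)}.$$
The union of these events has probability at most $4|S|e^{-np\eta^2/(16|S|)}$.

Outside this union, all $Z_i$ are positive and $\sum_iX_i^2\le\eta/2$. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$,
$$\Big|\log\frac{Z(\hat Q)}{Z(Q)}\Big|=\Big|\sum_i\log(1+X_i)\Big|\le\eta.\qquad\square$$

### A.2 Proof of Theorem 1

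*Proof.* Apply Lemma 1 with $\eta=\varepsilon/2$ to each polynomial $Z^k_{s,s'}$ and each matrix $P_\alpha$, where $\alpha\in A^S$ is a deterministic policy. There are $|S|^3|A|^{|S|}$ such pairs, and $4|S|^4\le8^{|S|}\le|A|^{3|S|}$. By (3), with probability at least $1-\delta$ all of them satisfy
$$e^{-\varepsilon/2}Z^k_{s,s'}(P_\alpha)\le Z^k_{s,s'}(\hat P_\alpha)\le e^{\varepsilon/2}Z^k_{s,s'}(P_\alpha).\tag{8}$$
For $s'\ne s$ we have $Z^1_{s,s'}(Q)=Q(s,s')$, so (8) contains (5).

A row-affine polynomial is affine in each row. Hence, for every stationary $\pi$,
$$Z^k_{s,s'}(P_\pi)=\sum_{\alpha\in A^S}\Big(\prod_{y\in S}\pi(\alpha_y|y)\Big)Z^k_{s,s'}(P_\alpha),$$
and the same identity holds for $\hat P$. Thus (8) extends to all stationary policies.

By (2), each entry of $(1-\gamma)(I-\gamma\hat P_\pi)^{-1}$ is within a factor $e^{\pm\varepsilon}$ of the true entry. Multiplying by $r_\pi\ge0$ gives the first part of (4) for $\gamma<1$, and taking the limit gives it for $\gamma=1$. Both values lie in $[0,1]$, so they differ by at most $1-e^{-\varepsilon}\le\varepsilon$.

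Finally, (4) gives $v^*_\gamma\le\hat v^*_\gamma+\varepsilon$ and $v^\pi_\gamma\ge\hat v^\pi_\gamma-\varepsilon$, which proves (6). $\square$

### A.3 Proof of Theorem 2

Fix a sample for which (4) and (5) hold. All expectations below refer to play under the true kernel.

We first consider a zero-sum game with reward $r$ for the maximizer. Define the polytopes
$$X_\lambda(s)=\Big\{x\in\Delta(A):\ \sum_ax(a)\hat g_\lambda(s,a)\ge\hat w_\lambda(s)\Big\}.$$
Call a stationary policy $\lambda$-*admissible* if $\pi(\cdot|s)\in X_\lambda(s)$ for all $s$. Put
$$u_\lambda(s)=\min\{v^\pi_{1-\lambda}(s):\ \pi\text{ is }\lambda\text{-admissible}\}.$$
The constraint in this definition uses the empirical model, while the objective uses the true one.

**Lemma 4.** *The functions $u_\lambda$ have the following properties.*

*(i) For every $s$ and every $x\in X_\lambda(s)$,*
$$u_\lambda(s)\le\sum_ax(a)\Big[\lambda r(s,a)+(1-\lambda)\sum_{s'}P(s'|s,a)u_\lambda(s')\Big].$$

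*(ii) $\|u_\lambda-\hat w_\lambda\|_\infty\le\varepsilon$.*

*(iii) There are $\Lambda,\lambda_*>0$, depending only on $\hat P$, $r$ and $p$, such that*
$$\|u_\lambda-u_{\lambda'}\|_\infty\le\Lambda\,|\lambda^{1/M}-\lambda'^{1/M}|\quad\text{for }\lambda,\lambda'\in(0,\lambda_*].$$

*Proof.* The function $u_\lambda$ is the optimal value of a finite minimizing MDP whose actions at $s$ are the vertices of $X_\lambda(s)$. Its Bellman equation gives (i).

For an admissible $\pi$ we have $\lambda r_\pi+(1-\lambda)\hat P_\pi\hat w_\lambda\ge\hat w_\lambda$, and hence $\hat v^\pi_{1-\lambda}\ge\hat w_\lambda$. Equality holds when $\pi$ plays a saddle point of $\hat g_\lambda(s,\cdot)$ at every state. So $\hat w_\lambda$ is the minimum of $\hat v^\pi_{1-\lambda}$ over admissible policies, and (4) gives (ii).

For (iii), put $\beta=\lambda^{1/M}$. We use twice the following fact: a quotient of functions analytic at $0$ that stays bounded as $\beta\downarrow0$ extends analytically to $0$.

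By Lemma 3, each function $c_a=\hat g_\lambda(s,a)-\hat w_\lambda(s)$ is analytic in $\beta$ near $0$. For small $\beta>0$ it is therefore always positive, always negative or always zero. With $e_a$ denoting the point mass at $a$, the vertices of $X_\lambda(s)$ are
$$e_a\quad(c_a\ge0),\qquad\frac{c_ae_b-c_be_a}{c_a-c_b}\quad(c_a>0>c_b).$$
They are bounded, hence analytic in $\beta$. So for small $\beta$, $u_\lambda(s)$ is the minimum of $v^{\pi_\beta}_{1-\lambda}(s)$ over a finite list of analytic families $\pi_\beta$. This list is determined by $\hat P$ and $r$.

Fix one family. Substitute $P_{\pi_\beta}(y,y')=\sum_a\pi_\beta(a|y)P(y'|y,a)$ into (2) and expand:
$$v^{\pi_\beta}_{1-\lambda}(s)=\frac{\sum_F\kappa_Ff_F(\beta)R_F(\beta)}{\sum_F\kappa_Ff_F(\beta)}.$$
Here $F$ ranges over the forests whose arcs are labeled by actions under which they have positive probability. For a forest with $k$ arcs:

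- $\kappa_F\in[p^{|S|},1]$ is the product of the true transition probabilities of its arcs;
- $f_F\ge0$ is $(1-\lambda)^k\lambda^{|S|-k}$ times the product of the action probabilities of its labels;
- $R_F$ is the entry of $r_{\pi_\beta}$ at the root of $s$.

By (5), $P$ and $\hat P$ have the same support off the diagonal. The set of labeled forests and the analytic functions $f_F,R_F$ are therefore determined by $\hat P$ and $r$.

The sum $f=\sum_Ff_F$ is positive for $\beta>0$, because of the empty forest. The quotients $f_F/f$ are bounded, hence analytic, and they sum to one. Divide the numerator and the denominator by $f$. The denominator is then at least $p^{|S|}$. On an interval $(0,\beta_*]$, both expressions and their derivatives have bounds that do not depend on the $\kappa_F$.

Thus $v^{\pi_\beta}_{1-\lambda}(s)$ is Lipschitz in $\beta$, with a constant determined by $\hat P$, $r$ and $p$. So is a minimum of finitely many such functions. $\square$

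We can now specify $z_0$. Let $\varphi(z)=\int_z^\infty\lambda(y)\,dy=Mz^{-1/M}$. Choose $z_0>3$ so that, for all $z,z'\ge z_0$ with $|z-z'|\le2$,
$$\lambda(z)\le\min(\varepsilon,\lambda_*),\qquad\varphi(z)\le\varepsilon,\qquad\|\hat w_{\lambda(z)}-\hat w\|_\infty\le\varepsilon,\tag{9}$$
$$\Lambda|\lambda(z')^{1/M}-\lambda(z)^{1/M}|\le\varepsilon\lambda(z),\qquad\varphi(z)-\varphi(z')\ge\lambda(z)(z'-z-\varepsilon),\tag{10}$$
$$\sum_{t\ge0}b_t\le\varepsilon,\qquad\text{where }b_t=2\lambda(z_0-2+\varepsilon t).\tag{11}$$
Every large $z_0$ will do. Indeed, the derivative of $\lambda(z)^{1/M}$ is $O(z^{-1-1/M-1/M^2})=o(\lambda(z))$. The ratio $\lambda(z')/\lambda(z)$ tends to one, and $\lambda$ is decreasing and integrable at infinity.

Write $\mathbb E_t$ for the conditional expectation given the history up to and including $s_t$, and put $\lambda_t=\lambda(z_t)$.

**Lemma 5.** *Let the counter evolve as in Algorithm 1. Suppose that, at every stage, the conditional law of the joint action $a_t$ given the history belongs to $X_{\lambda_t}(s_t)$. Then, for all $0\le t_0\le N$,*
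$$\mathbb E_{t_0}\sum_{t=t_0}^{N-1}r_t\ge(N-t_0)\hat w(s_{t_0})-11\varepsilon N-C_0,\qquad C_0=\frac{2}{\varepsilon\lambda(z_0+1)}.$$

*Proof.* We have $-1\le d_t\le2$, and hence $|z_{t+1}-z_t|\le2$. By Lemma 4(ii) and (9), $\|u_{\lambda_t}-\hat w\|_\infty\le2\varepsilon$. The potential $Y_t=u_{\lambda_t}(s_t)-\varphi(z_t)$ therefore satisfies
$$-\varepsilon\le Y_t\le1,\qquad\hat w(s_t)-3\varepsilon\le Y_t\le\hat w(s_t)+2\varepsilon.\tag{12}$$

We split its increment into three parts. First, $r_t-u_{\lambda_t}(s_{t+1})\le d_t-3\varepsilon$, so Lemma 4(i) gives
$$\mathbb E_t\,u_{\lambda_t}(s_{t+1})-u_{\lambda_t}(s_t)\ge\lambda_t(3\varepsilon-\mathbb E_td_t).$$
Second, by Lemma 4(iii) and (10),
$$u_{\lambda_{t+1}}(s_{t+1})-u_{\lambda_t}(s_{t+1})\ge-\varepsilon\lambda_t.$$
Third, $z_{t+1}-z_t\ge d_t$ unless the counter is cut at its upper limit. In that case $z_{t+1}-z_t\ge0\ge d_t-2$ and $z_t\ge z_0-2+\varepsilon t$, so $2\lambda_t\le b_t$. In both cases (10) gives
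$$\varphi(z_t)-\varphi(z_{t+1})\ge\lambda_t(d_t-\varepsilon)-b_t.$$

Adding the three parts, we get $\mathbb E_t[Y_{t+1}-Y_t]\ge\varepsilon\lambda_t-b_t$. With (11) and (12), this yields
$$\mathbb E_{t_0}\hat w(s_t)\ge\hat w(s_{t_0})-6\varepsilon\quad(t\ge t_0),\qquad\mathbb E_{t_0}\sum_{t\ge t_0}\lambda_t\le\frac2\varepsilon.\tag{13}$$

Let $J$ count the stages $t\ge t_0$ at which the counter is cut at its lower limit. At such a stage $z_t\le z_0+1$, so (13) gives $\mathbb E_{t_0}J\le C_0$. At these stages $z_{t+1}-z_t\le0\le d_t+1$, and at all other stages $z_{t+1}-z_t\le d_t$. Therefore
$$\sum_{t=t_0}^{N-1}d_t\ge z_N-z_{t_0}-J\ge-\varepsilon t_0-J.$$
Since $r_t=d_t+\hat w(s_{t+1})-5\varepsilon$, the first part of (13) now gives
$$\mathbb E_{t_0}\sum_{t=t_0}^{N-1}r_t\ge(N-t_0)\big(\hat w(s_{t_0})-11\varepsilon\big)-\varepsilon t_0-C_0,$$
which implies the claim. $\square$

*Proof of Theorem 2.* Let $C_0$ be the largest of the constants of Lemma 5, over all games $\Gamma^i$ and both of their sides.

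(a) An optimal mixed action of $\hat g_\lambda(s,\cdot)$, combined with any independent action of the opponent, gives a law in $X_\lambda(s)$. Apply Lemma 5 with $t_0=0$ and $N\ge C_0/\varepsilon$. The identity $\hat w^1+\hat w^2=1$ is the limit of the same identity for the discounted values.

(b) Let $x$ be the correlated equilibrium used at some stage, and abbreviate player $i$'s one-shot payoff to $\hat g^i$. Then
$$\mathbb E_{a\sim x}\,\hat g^i(a)\ge\max_{b\in A^i}\mathbb E_{a\sim x}\,\hat g^i(b,a^{-i})\ge\hat w^i_{\lambda^i_t}(s_t).$$
So under obedient play Lemma 5 applies to every player at once.

Fix a player $i$, a horizon $N$ and a deviation, which we may take to be deterministic. Couple the deviating play with the obedient play until the first disobedience. If there is none before stage $N$, the payoffs agree.

Otherwise suppose that it occurs at stage $t$, where player $i$ is told $a^i_t$ and plays $b$. Condition on the history and on $a_t^i$, which together determine this decision. The other recommendations then have the law $x(\cdot|a^i_t)$. Put
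$$G(a)=\sum_{s'}P(s'|s_t,a)\hat w^i(s').$$

Under obedience, Lemma 5 with $t_0=t+1$ shows that player $i$'s expected total reward from stage $t$ on is at least
$$(N-t-1)\,\mathbb E\,G(a_t)-11\varepsilon N-C_0.$$
After the deviation, apply Lemma 5 to the minimizer of $\Gamma^i$, whose reward is $1-r^i$ and whose limit value is $1-\hat w^i$. It shows that the same total is at most
$$1+(N-t-1)\,\mathbb E\,G(b,a^{-i}_t)+11\varepsilon N+C_0.$$

It remains to compare the two expectations of $G$. For any $w\in[0,1]^S$, (5) gives
$$\Big|\sum_{s'}(\hat P-P)(s'|s,a)\,w(s')\Big|=\Big|\sum_{s'\ne s}(\hat P-P)(s'|s,a)\big(w(s')-w(s)\big)\Big|\le e^{\varepsilon/2}-1\le\varepsilon.$$
Together with (9), this implies $|G(a)-\hat g^i(a)|\le3\varepsilon$ for all $a$. As $x$ is a correlated equilibrium,
$$\mathbb E\,G(b,a_t^{-i})-\mathbb E\,G(a_t)\le6\varepsilon.$$
The total gain from deviating is thus at most $28\varepsilon N+2C_0+1$. This is at most $30\varepsilon N$ once $N\ge(C_0+1)/\varepsilon$.

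(c) In such a game each one-shot game has a pure equilibrium, and each matrix game has pure optimal actions. With these choices all recommendations are deterministic functions of the public history. The players can compute them and detect a deviation on their own. $\square$

### A.4 Proof of Theorem 3

*Proof.* Use the environment (7) with $m=\lfloor(|S|-1)/2\rfloor\ge|S|/4$ and $\Delta=2^{11}\varepsilon/m$, so that $m\Delta\le2^{-7}$. It satisfies (1), because $p\le1/4$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence shows that the divergence between a biased and an unbiased row is at most $2p\Delta^2$, in either order.

*The cost of mistakes.* A mistake is an action $a\ne\theta_j$ at an interior state $j$ with $\theta_j\ne0$. Let $v(j)$ be the probability of absorption at $2m$ when no mistakes are made. Then $v_1^*\ge v$ and $r\le v$.

The $2m$ increments $v(j+1)-v(j)$ sum to one, and consecutive increments have ratio $1$ or $1+\Delta$. Since $(1+\Delta)^{2m}\le2$, each increment is at least $1/(4m)$. The process $v(s_t)$ therefore has drift at most $-p\Delta/(4m)$ at a mistake and zero drift otherwise.

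Let $T=\lceil m^2/(4p)\rceil\le m^2/(2p)$. Every policy $\sigma$ satisfies
$$v^*_1(m)-\limsup_N\rho_N(m,\sigma)\ge\frac{p\Delta}{4m}\,\mathbb E_\theta[\text{number of mistakes before stage }T].\tag{14}$$

*Reduction to guessing labels.* Run $\sigma$ in the null environment $\theta\equiv0$. For an interior state $j$, let $\omega(j,a)$ be the expected fraction of the first $T$ stages spent at $(j,a)$. In this environment actions do not affect transitions. Hence $\omega_j=\sum_a\omega(j,a)$ and $W=\sum_j\omega_j$ do not depend on $\sigma$.

Since $\mathbb E(s_t-m)^2\le2pt$, the walk is absorbed by a stage $t<T$ with probability at most $1/2$. It enters each interior state at most $m$ times in expectation, and each stay has mean length $1/(2p)$. Therefore
$$W\ge\frac12,\qquad\omega_j\le\frac2m.$$

Put $e_\theta(\sigma)=\sum_{j:\theta_j\ne0}\sum_{a\ne\theta_j}\omega(j,a)\le W$. The laws of the first $T$ stages under $\theta$ and under the null environment have divergence at most $2Tp\Delta^2\le m^2\Delta^2$. By Pinsker's inequality, their total variation distance is at most $m\Delta$. So the left side of (14) is at least $\frac{m\Delta}{16}\big(e_\theta(\sigma)-m\Delta\big)$, and an $\varepsilon$-optimal policy has
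$$e_\theta(\sigma)\le m\Delta+\frac{16\varepsilon}{m\Delta}\le\frac1{64}\le\frac W{32}.\tag{15}$$
As $\delta\le1/16$, the output of the algorithm satisfies $\mathbb E\,e_\theta\le W/8$ for every $\theta$.

For each $j$ with $\omega_j>0$, guess the label $\theta_j$ by drawing an action from $\omega(j,\cdot)/\omega_j$. Given a prior on $\theta$, let $q_j$ be the probability that the guess is right, conditional on $\theta_j\neq0$.

*Part (a).* Take independent labels, uniform on $\{1,\dots,|A|\}$. Then $\sum_j\omega_j(1-q_j)\le W/8$, so $q_j\ge3/4$ for some $j$.

If the samples were generated with $\theta_j$ replaced by $0$, the guess would be right with probability $1/|A|$. This replacement changes the law of only $n$ samples. By data processing for the binary divergence $\mathrm{kl}$,
$$2np\Delta^2\ge\mathrm{kl}\Big(\frac34\,\Big\|\,\frac1{|A|}\Big)\ge\frac16\log|A|.$$
This gives $n\ge c'|S|^2\log|A|/(p\varepsilon^2)$ for an absolute constant $c'>0$.

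Next compare $\theta\equiv1$ with $\theta\equiv2$. For any policy the two values of $e_\theta$ sum to at least $W$. By (15), no policy is $\varepsilon$-optimal in both environments. The divergence between the two sample laws is at most $8mnp\Delta^2$, so the Bretagnolle–Huber inequality gives
$$8mnp\Delta^2\ge\log\frac1{4\delta}\ge\frac12\log\frac1\delta.$$
Hence $n\ge c''|S|\log(1/\delta)/(p\varepsilon^2)$ for an absolute constant $c''>0$. The two bounds together prove (a).

*Part (b).* Take independent labels that equal $0$ with probability $1/2$ and are uniform on $\{1,\dots,|A|\}$ otherwise. Now $\frac12\sum_j\omega_j(1-q_j)\le W/8$, so $\sum_j(\omega_j/W)q_j\ge3/4$.

Let $n_{j,a}$ be the number of calls at $(j,a)$, and put $n_j=\sum_an_{j,a}$. By the chain rule, the divergence of the transcript under $\theta_j=0$ from the transcript under $\theta_j=a$ is at most $2p\Delta^2\,\mathbb E[n_{j,a}\mid\theta_j=0]$. Apply Pinsker's inequality, average over $a$, and use $\mathbb E[n_j\mid\theta_j=0]\le2\,\mathbb En_j$. This gives
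$$q_j\le\frac1{|A|}+\sqrt{\frac{2p\Delta^2\,\mathbb En_j}{|A|}}.$$
Now average over $j$ with the weights $\omega_j/W\le4/m$. By Jensen's inequality,
$$\frac14\le\sqrt{\frac{8p\Delta^2n_{\rm tot}}{m|A|}}.$$
Thus $n_{\rm tot}\ge m|A|/(128p\Delta^2)$, which proves (b).

*Part (c).* Take $m=\lfloor|S|/8\rfloor$ and build the environment for accuracy $2\varepsilon$. Replace each absorbing state by a ladder of $3m$ states that carry its reward. The process enters a ladder at the bottom. It climbs one step with probability $p$ and falls to the bottom otherwise. Climbing from the top leads to state $m$. Every stationary policy is now irreducible, and the new rows carry no information about $\theta$.

In each cycle from $m$, the mean time spent in a ladder is the same for both ladders and is at least $p^{-3m}$. The mean time spent on the line is at most $mp^{-m}$. By the renewal-reward theorem, the average reward of a stationary policy lies below its absorption probability in the original environment, by at most $mp^{2m}\le4^{-m}\le\varepsilon$.

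An $\varepsilon$-optimal stationary policy is therefore $2\varepsilon$-optimal from state $m$ in the original environment. The proofs of (a) and (b) used only this initial state, so they apply. $\square$
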